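# Every Epoch Is a Round: Optimal Verifiable Data Reconstruction under Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiable gradient inversion lets a malicious server reconstruct a client's records and know that they are correct. For large tabular datasets, the known guarantees require repeated access to full-batch gradients. Under Federated Averaging (FedAvg), local steps move the attacker's hyperplanes, recovery rates fall, and certificates accept wrong records. Local training therefore looks like a defense.

We prove that it is a resource for the attacker. By choosing only the initial weights of a fully connected three-layer ReLU network, the server makes the client's own SGD perform an adaptive hyperplane search. For sufficient width $N$, $E$ local epochs and an unknown separation $\varepsilon$ between inputs, the optimal number of rounds for exact, certified reconstruction in regression is
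$$\Theta\Big(1+\frac{\log(1/\varepsilon)}{E\log N}\Big),$$
unless $\varepsilon$ is exponentially small. The width required is near-linear in the dataset size when the number of mini-batches per epoch is bounded. With enough epochs, one round suffices. One round then also defeats secure aggregation: although all clients receive the same model, the server recovers each client's set of inputs separately.

## 1. Introduction

In Federated Learning (FL), clients keep their data and send model updates to a server (McMahan et al., 2017). A server that chooses the model maliciously can invert these updates. Diana et al. (2025) isolate records between parallel ReLU hyperplanes, which they refine from round to round. Their follow-up attack VGIA (Diana et al., 2026) adds a certificate of isolation. This matters for tabular data, where a wrong reconstruction looks as plausible as a correct one.

The guarantee of VGIA concerns FedSGD, in which the client returns one full-batch gradient. Under FedAvg, the client first trains for several epochs, and the guarantee is lost. With mini-batches of size 128, VGIA recovers 560 of 1024 records after 30 rounds of one epoch, and about 259 when each round has five epochs. Every reported configuration has false positives (Diana et al., 2026, Table 1).

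Does local training protect the client, or does it only break this particular attack? We answer this question by determining the round complexity of the problem. Our contributions are the following:

- **Exact verification under FedAvg.** We give an attack that almost surely recovers all inputs with no false positive, for every dataset and every order of the mini-batches. It needs no linear independence and no knowledge of $\varepsilon$ (Theorem 5.1).
- **An optimal trade-off between rounds and epochs.** Running $E$ local epochs divides the number of attack rounds by $\Theta(E)$, down to a single round. No attack does better (Theorem 5.2 and Corollary 5.3).
- **Separation of clients under secure aggregation.** One averaged update reveals all inputs and which of them belong to the same client (Theorem 5.4). Under FedSGD, no number of rounds reveals this grouping.

The main text treats regression. Appendix B extends the single-client attack to classification.

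## 2. Background and Related Work

**Analytical attacks.** Fowl et al. (2022) separate records with parallel hyperplanes placed according to a known data distribution. Diana et al. (2025) replace this prior by a search over rounds. VGIA certifies isolation by redrawing the last layer and applying a subspace test. The test requires linearly independent inputs in a slice, and the same batch in consecutive rounds. Shariati and Alambardar Meybodi (2026) recover and check batches of several hundred records from one classification gradient by peeling. Their recovery rates are empirical and concern FedSGD.

**Attacks on local training.** Dimitrov et al. (2022) attack FedAvg by optimization, without certificates. SPEAR (Dimitrov et al., 2024) is exact and applies to FedAvg, but needs fewer records than features. Feng and Tramèr (2024) introduce *data traps*, neurons that store one gradient and then switch off. Their thresholds are set in advance from an estimate of the data distribution. Our memory cell is such a trap. We also let the network read its traps and use them to position later ones.

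**Computation by SGD.** Abbe and Sandon (2020), Welper (2020) and Abbe et al. (2021) show that gradient descent can emulate algorithms on purpose-built networks. Abbe et al. (2021) emulate adaptive queries and extract samples, using Boolean inputs, a custom activation, a prescribed step size and polynomial overhead. We borrow the emulation viewpoint, and devices related to our clock and cancelling pairs appear in this literature. In our setting the architecture is fixed and the inputs are real. Optimality also requires each refinement of the search to take only a constant number of epochs.

**Secure aggregation.** Clients have been singled out through client-specific models (Pasquini et al., 2022; Zhao et al., 2024), sybil devices (Boenisch et al., 2023) and varying participation (Lam et al., 2021). We use none of these.

**Limitations of prior guarantees.** To our knowledge, no earlier attack certifies complete recovery of an arbitrary dataset under FedAvg, and the optimal number of rounds was unknown.

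## 3. Threat model

The client holds records $(\mathbf x_j,y_j)\in[0,1]^d\times[-1,1]$ for $j\in[n]$. Write $\tilde{\mathbf x}=(\mathbf x,1)$ and $\sigma=\mathrm{ReLU}$, with $\sigma'(0)=0$. The model has two hidden layers of width $N$:
$$z_i(\mathbf x)=\sigma(\mathbf W_i\cdot\tilde{\mathbf x}),\qquad f_\theta(\mathbf x)=b+\sum_{g=1}^N v_g\,\sigma\big(\mathbf U_g\cdot\tilde{\mathbf z}(\mathbf x)\big).$$

In each round the server sends parameters $\theta_0$ of its choice. The client trains **all** parameters on the squared loss:
$$\theta_t=\theta_{t-1}-\omega_t\sum_{j\in\mathcal B_t}r_{tj}\nabla_\theta f_{\theta_{t-1}}(\mathbf x_j),\qquad r_{tj}=f_{\theta_{t-1}}(\mathbf x_j)-y_j,\qquad \omega_t=\frac{\eta_t}{|\mathcal B_t|}.$$
It returns only the final model. There are $E$ epochs, each consisting of $m$ nonempty mini-batches that partition $[n]$. FedSGD is the case $m=E=1$.

The *schedule* $(\mathcal B_t,\eta_t)$ is independent of the server's randomness and satisfies $\eta_t\le1$ and $\omega_t\ge2\gamma>0$. It is otherwise arbitrary. The server knows $n$, $m$, $E$ and $\gamma$. It needs the values $\omega_t$ only to recover targets and multiplicities.

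A dataset is *$\varepsilon$-separated*, for $\varepsilon\in(0,1]$, if any two distinct inputs differ by at least $\varepsilon$ in some coordinate. Repeated inputs are allowed. The server does not know $\varepsilon$. As in the analysis of VGIA, arithmetic is exact.

## 4. Our attack

### 4.1 Preliminaries

**Slice programs.** Fix $\mathbf w\in[0,1/d)^d$, so that $u=\mathbf w\cdot\mathbf x\in[0,1)$. A *program* with $T$ steps is a finite collection of slices. Slice $i$ has a time $t_i\in[T]$, a length $\ell_i>0$ and a left end $A_i$. It produces a set and a bit:
$$S_i=\{j\in\mathcal B_{t_i}:A_i\le\mathbf w\cdot\mathbf x_j<A_i+\ell_i\},\qquad \beta_i=\mathbb 1[S_i\neq\emptyset].$$
The left end $A_i$ may be any affine function of the bits of slices with smaller times. A program is thus an adaptive hyperplane search.

**Gates.** Let $G$ be an affine function of earlier bits that takes no value in $(0,1)$, and let $\ell\ge\max\{1,\max G\}$. The slice with left end $1-G$ and length $\ell$ contains $[0,1)$ if $G\ge1$, and misses it if $G\le0$. Its bit is therefore $\mathbb 1[G\ge1]$ for every mini-batch. Hence a program can evaluate any circuit of integer threshold gates, with one slice per gate and one step per layer.

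### 4.2 Attack method

**Exact execution.** Each slice is stored in a first-layer neuron that we call a *fuse*. A fuse outputs a constant until it receives a gradient, and outputs zero afterwards. Its output is then a bit that the network can read, while its weights hold a vector that the server can read.

Reading a neuron normally sends it a gradient and corrupts it. We read through pairs of second-layer neurons whose backward signals cancel everywhere except at the fuse being written. An update destroys this cancellation, so a clock enables each pair for one step only.

**Proposition 4.1.** *Consider a program with $I$ slices and $T$ steps, and let $N\ge4I+2T+1$. Let $M=2n+3$, and fix masks $\mathbf a_1,\dots,\mathbf a_T\in[0,\frac1{d+1}]^{d+1}$. The server can choose $\theta_0$ so that the following holds for every dataset and every schedule of at least $T$ steps.*

*(a) At step $t\le T$, the network computes*
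$$F_t(\mathbf x)=b_{t-1}+tM+\mathbf a_t\cdot\tilde{\mathbf x}\ \ge\ 2n+1,$$
*where $b_0=0$ and $b_t=b_{t-1}-\omega_t\sum_{j\in\mathcal B_t}(F_t(\mathbf x_j)-y_j)$.*

*(b) The final model reveals $b_1,\dots,b_T$ and, for every slice $i$, the slice vector*
$$\mathbf s_i=\omega_{t_i}\sum_{j\in S_i}\big(F_{t_i}(\mathbf x_j)-y_j\big)\tilde{\mathbf x}_j.\tag{1}$$

All coefficients in (1) are positive, so $\mathbf s_i\ne\mathbf 0$ exactly when $S_i\neq\emptyset$. In that case, divide the first $d$ coordinates of $\mathbf s_i$ by the last one. We call the result the *read-out* $\hat{\mathbf x}_i$. It is a convex combination of the inputs in the slice.

**Verifiable isolation.** Following VGIA, we randomize the residuals. We replace its subspace test by a simpler rule: a read-out that appears twice is a true input.

**Proposition 4.2.** *Draw the masks of all steps and rounds independently and uniformly. Almost surely, whenever $\hat{\mathbf x}_i$ equals a read-out from an earlier step or round, we have $\mathbf x_j=\hat{\mathbf x}_i$ for every $j\in S_i$. The same holds for slice vectors averaged over several clients.*

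**Reallocating hyperplanes.** Between rounds, the VGIA server discards empty slices and assigns its neurons to the others. The client must now do this on the server's behalf, in a constant number of steps. We implement the classical method of compaction by digit-wise shifts (see, e.g., Goodrich, 2011) with threshold gates.

**Proposition 4.3.** *Let $q\ge2$ and $h\ge1$ be integers. Consider $P\le q^h$ words of $L$ bits, one bit of each being a flag. A threshold circuit with $h(h+2)$ layers and at most $hPq(h+2L)$ gates moves the flagged words to the front, in order, and fills the other positions with zeros.*

**Reconstructing the targets.** Suppose a slice of time $t$ contains only copies of $\mathbf x$, say $k$ of them. The last coordinate of $\mathbf s_i/\omega_t$ is $kF_t(\mathbf x)-\sum_{j\in S_i}y_j$. Since $|\sum_{j\in S_i}y_j|\le n<F_t(\mathbf x)/2$, dividing by $F_t(\mathbf x)$ and rounding gives $k$. The sum of the targets follows.

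### 4.3 Final Algorithm

Fix $\delta\in(0,1]$. Let $q$ be the power of two in $[N^{\delta/12},2N^{\delta/12})$, and set $h=\lceil12/\delta\rceil$ and $D=1+h(h+2)$.

The *cells* of level $\nu$ are the intervals $[\alpha q^{-\nu},(\alpha+1)q^{-\nu})$ for integers $0\le\alpha<q^\nu$. At most $n$ cells contain a projected input. The *list* of level $\nu$ stores these cells in increasing order in $n$ slots. Slot $k$ holds a flag $o_k$ and the binary address $\alpha_k$. Unused slots come last and hold zeros.

A *scan* of level $\nu$ takes one epoch and uses the list of level $\nu-1$. For each step of the epoch, each slot $k$ and each $p\in\{0,\dots,q-1\}$, it has a slice with
$$A=(1-o_k)+(q\alpha_k+p)q^{-\nu},\qquad \ell=q^{-\nu}.$$
Every record lies in exactly one of these $mnq$ slices.

A *refresh* takes $D$ steps. It flags the word $(\alpha_k,p)$ with the OR of its $m$ slice bits, and applies Proposition 4.3 to these $nq$ words. The first $n$ output words form the list of level $\nu$.

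**Algorithm 1.**

1. Draw $\mathbf w$ uniformly from $[0,1/d)^d$. Start from the list of level $0$.
2. Build a program that scans the next $\lceil E/(D+1)\rceil$ levels, with a refresh between consecutive scans, stopping at level $q$. Beyond level $q$, use one scan per round.
3. Draw fresh masks and send the model of Proposition 4.1. Read the slice vectors, and compute the latest list from their bits.
4. If every read-out of some scan also occurs in the preceding scan, output the read-outs of that scan and stop. Otherwise return to line 2.

The program fits in one round, since $s$ scans and $s-1$ refreshes need at most $s+(s-1)D$ epochs.

## 5. Theoretical Evaluation

Below, $c_\delta$ is a sufficiently large constant that depends only on $\delta$.

**Theorem 5.1 (Verifiable reconstruction).** *Let $N\ge\max\{c_\delta,(mn)^{1+\delta}\}$.*

*(a) For every dataset and schedule, Algorithm 1 almost surely stops and outputs exactly the set of inputs. Given the values $\omega_t$, it also recovers the multiplicity and mean target of each input. In particular, it recovers the whole dataset when the inputs are distinct.*

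*(b) If the dataset is $\varepsilon$-separated and $\log_2(d/\varepsilon)\le N^{\delta/12}$, then with probability at least $1-1/N$ the number of rounds is at most*
$$\left\lceil\frac{c_\delta\log(Nd/\varepsilon)}{E\log N}\right\rceil .$$

The lower bound covers every randomized attack, with arbitrary real weights and unlimited computation.

**Theorem 5.2 (Lower bound).** *Let $n=mB$, and suppose the client uses the same $m$ mini-batches of size $B$ in every epoch. If*
$$RE<\min\left\{\Big\lfloor\frac B2\Big\rfloor,\ \Big\lfloor\frac{\log(1/\varepsilon)}{\log(12n^2(N+1)^2)}\Big\rfloor\right\}-1,$$
*then there is a distribution over $\varepsilon$-separated datasets on which every $R$-round attack outputs the set of inputs with probability at most $1/4$.*

**Corollary 5.3 (Round complexity).** *Let $n=mB$ and $N\ge\max\{c_\delta,d,(mn)^{1+\delta}\}$. Suppose $\varepsilon\ge N^{-B}$ and $\log_2(d/\varepsilon)\le N^{\delta/12}$. The number of rounds needed to recover the inputs of every $\varepsilon$-separated dataset, under every schedule and with probability at least $1/2$, is*
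$$\Theta_\delta\Big(1+\frac{\log(1/\varepsilon)}{E\log N}\Big).$$

Indeed, $n,d\le N$ and $\log(1/\varepsilon)/\log N\le B$, so the two theorems match up to constants. Verification costs at most a constant factor, since the lower bound does not ask for a certificate.

For a client that participates only once, the effect of local training is exponential. When $n\ge6$, Theorem 5.2 shows that one FedSGD round requires width $\Omega(\varepsilon^{-1/6}/n)$. One FedAvg round with enough epochs requires width only polylogarithmic in $1/\varepsilon$.

**Secure aggregation.** Now let $C$ clients hold $n$ records each and share the values $m$, $E$ and $\gamma$. They receive the same model, and the server sees only the average of their final models. Under FedSGD with a common step size, this average depends only on the pooled records, so it hides their assignment to clients perfectly. Local training removes this protection. Each client can be made to hash its own list, and to write its inputs into the neurons selected by the hash.

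**Theorem 5.4 (Separating clients).** *Let $N\ge\max\{c_\delta,(mnC)^{1+\delta}\}$, and let $X^1,\dots,X^C$ be the clients' sets of inputs. There is a one-round attack with the following properties.*

*(a) Almost surely, every set that it outputs equals some $X^c$.*

*(b) Suppose the sets $X^c$ are pairwise different and their union is $\varepsilon$-separated. Suppose also that $\log_2(d/\varepsilon)\le N^{\delta/12}$ and $E\ge c_\delta\log(Nd/\varepsilon)/\log N$. Then it outputs the unordered family $\{X^1,\dots,X^C\}$ with probability at least $1-2/N$.*

*Once this family is known, a second round recovers all targets, provided that no input occurs twice in the pooled data and the clients use common, known values $\omega_t$.*

## 6. Conclusion and Future Works

Against a malicious server, a local epoch is worth a communication round up to a constant factor. Limiting how often a client participates therefore gives little protection unless its local computation is limited too.

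Our results are theoretical. They assume plain SGD in exact arithmetic, and the constant $c_\delta$ is large. Momentum, weight decay and added noise are not covered. The lower bound uses fixed mini-batches, so random reshuffling may allow faster attacks. We also do not determine the optimal rate for narrower networks, or for $\varepsilon$ below the range of Corollary 5.3.

## Impact Statement

These results show that privacy assessments of FL should not count on local training, alone or combined with secure aggregation. The crafted weights are highly structured, and we make no claim that they evade inspection. Differential privacy enforced by the client remains a valid guarantee.

## References

- Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190.
- Abbe, E. and Sandon, C. (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.
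- Boenisch, F. et al. (2023). Reconstructing individual data points in federated learning hardened with differential privacy and secure aggregation. arXiv:2301.04017.
- Diana, F., Nusser, A., Xu, C., and Neglia, G. (2025). Cutting through privacy: a hyperplane-based data reconstruction attack in federated learning. arXiv:2505.10264.
- Diana, F., Xu, C., Nusser, A., and Neglia, G. (2026). No more guessing: a verifiable gradient inversion attack in federated learning. arXiv:2604.15063.
- Dimitrov, D. I. et al. (2022). Data leakage in federated averaging. arXiv:2206.12395.
- Dimitrov, D. I. et al. (2024). SPEAR: exact gradient inversion of batches in federated learning. arXiv:2403.03945.
- Feng, S. and Tramèr, F. (2024). Privacy backdoors: stealing data with corrupted pretrained models. arXiv:2404.00473.
- Fowl, L. et al. (2022). Robbing the Fed: directly obtaining private data in federated learning with modified models. ICLR.
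- Goodrich, M. T. (2011). Data-oblivious external-memory algorithms for the compaction, selection, and sorting of outsourced data. SPAA.
- Lam, M. et al. (2021). Gradient disaggregation: breaking privacy in federated learning by reconstructing the user participant matrix. arXiv:2106.06089.
- McMahan, B. et al. (2017). Communication-efficient learning of deep networks from decentralized data. AISTATS.
- Pasquini, D., Francati, D., and Ateniese, G. (2022). Eluding secure aggregation in federated learning via model inconsistency. arXiv:2111.07380.
- Shariati, S. and Alambardar Meybodi, M. (2026). Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659.
- Welper, G. (2020). Universality of gradient descent neural network training. arXiv:2007.13664.
- Zhao, J. C. et al. (2024). LOKI: large-scale data reconstruction attack against federated learning through model manipulation. arXiv:2303.12233.

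## A. Proofs

### A.1 Proof of Proposition 4.1

**First layer.** We use $I+2T+1$ neurons:

- one *sensor* with weights $(\mathbf w,0)$ and activation $u$;
- for each slice $i$, a fuse of time $t_i$, with weights $(\mathbf 0,\gamma)$ and activation $z_i$;
- for each $t\in[T]$, a clock fuse of time $t$, with weights $(\mathbf 0,\gamma)$ and activation $z^{\rm clk}_t$;
- for each $t\in[T]$, a mask neuron of time $t$, with weights $\mathbf a_t$ and activation $z_t^{\rm mask}$.

Define the following affine functions of $\mathbf z$:
$$\beta_i=1-z_i/\gamma,\qquad \tau_0=1,\qquad\tau_t=1-z_t^{\rm clk}/\gamma,\qquad e_t=1-\tau_{t-1}+\tau_t.$$
Through the $\beta_i$, each left end is also an affine function of $\mathbf z$.

**Second layer.** A *pair* of time $t$ is specified by a sign $\varsigma$ and two affine functions $G,\Delta$ of $\mathbf z$. It consists of two neurons, with output weights $\varsigma$ and $-\varsigma$, which contribute
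$$\varsigma\big[\sigma(G+\Delta-\Lambda e_t)-\sigma(G-\Lambda e_t)\big]$$
to the output. We use these pairs, for a total of $4I+2T$ neurons:

| Purpose | Time | $\varsigma$ | $G$ | $\Delta$ |
|---|---|---|---|---|
| right end of slice $i$ | $t_i$ | $+1$ | $A_i+\ell_i-u$ | $z_i-\gamma$ |
| left end of slice $i$ | $t_i$ | $-1$ | $A_i-u$ | $z_i-\gamma$ |
| clock | $t$ | $+1$ | $1$ | $tM+z_t^{\rm mask}+z_t^{\rm clk}-\gamma$ |

Let $G_{\max}$ bound $|G|+|\Delta|$ over all pairs and all $\mathbf z\in[0,1]^N$. Set
$$r_{\max}=T(M+1)+2,\qquad\Lambda=1+G_{\max}+(N+1)r_{\max},\qquad b_0=0.$$
Unused neurons have zero weights and bias $-1$, so they are never active and never change.

**Invariant.** We show that the following holds before step $t$, for $1\le t\le T+1$.

1. The sensor and all neurons of time at least $t$ have their initial parameters. For a second-layer neuron, this includes its output weight.
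2. Every neuron of time less than $t$ has changed only at its own step. All residuals so far lie in $[1,r_{\max}]$.
3. On $[0,1]^d$, all first-layer activations lie in $[0,1]$. For $t_i<t$, the function $\beta_i$ is constant and equals the bit of slice $i$. For $t'<t$, we have $\tau_{t'}=1$.
4. The number $\rho_t=b_{t-1}+tM$ satisfies $M-2\le\rho_t\le t(M+1)$.

This is clear for $t=1$. Assume it for some $t\le T$.

**Only pairs of time $t$ can be active.** By items 1 and 3, $e_t=0$ and $e_{t'}=1$ for all $t'\ne t$. A second-layer neuron of a later time has pre-activation at most $G_{\max}-\Lambda<0$.

A second-layer neuron of an earlier time $t'$ has been updated once. This changed its pre-activation at any $\mathbf z\in[0,1]^N$ by at most
$$\omega_{t'}\sum_{j\in\mathcal B_{t'}}r_{t'j}(N+1)\le(N+1)r_{\max}.$$
Its pre-activation is therefore also negative. Inactive neurons pass no gradient backwards, and their incoming and output weights do not change.

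**Forward pass.** The fuses of time $t$ still output $\gamma$. Each slice pair of time $t$ thus has $\Delta=0$ and contributes zero. Both neurons of the clock pair are active, and the pair contributes $tM+\mathbf a_t\cdot\tilde{\mathbf x}$. Hence the network computes $F_t$. By item 4, $F_t\ge2n+1$ and $r_{tj}\in[1,r_{\max}]$.

**Backward pass.** In every pair of time $t$, the two neurons are either both active or both inactive. The gradient that the pair passes to $\mathbf z$ is therefore $\varsigma\,\mathbb 1[G>0]\,\nabla_{\mathbf z}\Delta$, because the terms from $G$ and $e_t$ cancel. Summing over pairs, the fuse of a slice $i$ of time $t$ receives the coefficient
$$\mathbb 1[A_i+\ell_i-u>0]-\mathbb 1[A_i-u>0]=\mathbb 1[A_i\le u<A_i+\ell_i].$$
By item 3, $A_i$ has the value prescribed by the program. The clock fuse and mask neuron of time $t$ receive coefficient $1$. Every other first-layer neuron receives $0$. This proves items 1 and 2 for $t+1$.

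**Effect on the first layer.** The fuse of slice $i$ moves to $(\mathbf 0,\gamma)-\mathbf s_i$. If $S_i$ is empty, it is unchanged. Otherwise, $\tilde{\mathbf x}_j\cdot\tilde{\mathbf x}\ge1$ shows that its pre-activation is at most $\gamma-\omega_t<0$ on the whole cube. So $\beta_i$ takes the correct value.

The same argument switches off the clock fuse. The weights of the mask neuron can only decrease, so its activation stays in $[0,1]$. This proves item 3.

**Effect on the output bias.** Let $\mu_t\in[-1,2]$ be the mean of $\mathbf a_t\cdot\tilde{\mathbf x}_j-y_j$ over $\mathcal B_t$. Then
$$\rho_{t+1}=(1-\eta_t)\rho_t+M-\eta_t\mu_t\in[M-2,\ \rho_t+M+1].$$
This proves item 4.

After step $T$, every $e_t$ equals $1$. The whole second layer is then inactive, and only the output bias can change. The server reads $\mathbf s_i$ from the fuse of slice $i$. It reads $b_t-b_{t-1}$ as the change in the bias of clock fuse $t$. ∎

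### A.2 Proof of Proposition 4.2

Consider a slice of time $t$ and an earlier read-out $\boldsymbol\mu$. Condition on the schedule, the program and all earlier masks. By Proposition 4.1, this fixes $\boldsymbol\mu$, the set $S_i$ and $b_{t-1}$, for every client. The mask $\mathbf a_t$ remains uniform.

The event $\hat{\mathbf x}_i=\boldsymbol\mu$ is the affine equation
$$\sum_{j}\omega^{(j)}\big(\rho^{(j)}+\mathbf a_t\cdot\tilde{\mathbf x}_j\big)(\mathbf x_j-\boldsymbol\mu)=\mathbf 0$$
in $\mathbf a_t$. Here $j$ runs over the contributing records of all clients, and $\omega^{(j)}>0$ and $\rho^{(j)}$ are fixed.

The linear part of this equation is $\mathbf H=\sum_j\omega^{(j)}(\mathbf x_j-\boldsymbol\mu)\tilde{\mathbf x}_j^\top$. It satisfies
$$\operatorname{tr}\left(\mathbf H\begin{bmatrix}\mathbf I_d\\-\boldsymbol\mu^\top\end{bmatrix}\right)=\sum_j\omega^{(j)}\|\mathbf x_j-\boldsymbol\mu\|^2.\tag{2}$$
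If some $\mathbf x_j\ne\boldsymbol\mu$, then $\mathbf H\ne0$, so the event has probability zero. There are countably many pairs of slices, and a union bound completes the proof. ∎

### A.3 Proof of Proposition 4.3

Number the positions $0,\dots,P-1$. A flagged word at position $p$ must move left by $e$, the number of unflagged positions before it. Note that $e<q^h$. In stage $g=0,\dots,h-1$, we move it left by $q^g$ times digit $g$ of $e$ in base $q$. After $g$ stages it is at position $p-(e\bmod q^g)$.

**No collisions occur.** For flagged words initially at $p<p'$, we have $0\le e'-e<p'-p$. Hence
$$(e'\bmod q^g)-(e\bmod q^g)\le e'-e<p'-p,$$
and their order is strictly preserved. The number of unflagged positions before the word is then $e-(e\bmod q^g)$, which has the same digit $g$ as $e$. Each stage can therefore compute its shifts from the current flags.

**Implementation of a stage.** At each position, the current count $e$ is affine in the flags. We extract its digits in $h$ layers, starting from the most significant, with the gates
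$$Y_{k,a}=\mathbb 1\Big[e-\sum_{k'>k}q^{k'}\sum_{a'=1}^{q-1}Y_{k',a'}\ge aq^k\Big],\qquad 1\le a<q.$$
Set $Y_{k,0}=1$ and $Y_{k,q}=0$. Then $Y_{g,a}-Y_{g,a+1}$ indicates that digit $g$ equals $a$.

The next layer computes, for every position, every bit of its word and every $0\le a<q$,
$$\mathbb 1[\text{bit}+\text{flag}+Y_{g,a}-Y_{g,a+1}\ge3].$$
A last layer takes, for each destination and bit, the OR of its at most $q$ candidates. A stage thus has $h+2$ layers and at most $P(hq+Lq+L)$ gates. ∎

### A.4 Proof of Theorem 5.1

**Width.** We have $mn\le N^{1/(1+\delta)}\le N^{1-\delta/2}$. For large $N$ this gives $nq\le N\le q^h$, so Proposition 4.3 applies.

Refreshes occur only up to level $q$, where a word has at most $q^2+1$ bits. A scan and a refresh together use $O_\delta(mnq^4)$ slices. A round contains at most $q$ scans and $T\le q(D+1)m$ program steps. Therefore
$$4I+2T+1=O_\delta(mnq^5)=O_\delta(N^{1-\delta/12}),$$
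which is at most $N$ when $N\ge c_\delta$.

**Correctness.** Suppose the algorithm stops at some scan. By Proposition 4.2, almost surely every nonempty slice of that scan contains only copies of its read-out. Every record lies in exactly one such slice, so the output is the set of inputs. Section 4.2 gives the count and target sum of each slice. Adding over slices with equal read-outs gives the multiplicities and mean targets.

**Termination.** Almost surely, distinct inputs have distinct projections. Suppose these projections are at least $q^{-J}$ apart, where $J\ge1$. No cell of level $J$ or $J+1$ then contains two distinct inputs. Both scans have the set of inputs as their set of read-outs, so the algorithm stops by scan $J+1$. This proves (a).

**Number of rounds.** Let $\mathbf x\ne\mathbf x'$ be inputs. Condition on all coordinates of $\mathbf w$ except one in which they differ by at least $\varepsilon$. Then $\mathbf w\cdot(\mathbf x-\mathbf x')$ has density at most $d/\varepsilon$. A union bound over at most $N^2/2$ pairs shows that all gaps are at least $\varepsilon/(dN^3)$, with probability at least $1-1/N$. On this event we may take
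$$J^*=\lceil\log_q(dN^3/\varepsilon)\rceil.$$

For large $N$, the hypothesis gives $\log_2(dN^3/\varepsilon)\le2q$, and $\log_2q\ge4$. Hence $J^*+1\le q$, so the cap in line 2 causes no delay. Moreover,
$$J^*+1\le(2+36/\delta)\frac{\log(Nd/\varepsilon)}{\log N}.$$
The algorithm uses at most $\lceil(J^*+1)(D+1)/E\rceil$ rounds, which proves (b). ∎

### A.5 Proof of Theorem 5.2

Let $Q$ be the right-hand side of the hypothesis, and let $\lambda=1/(12n^2(N+1)^2)$. We build nested clusters whose first two moments reveal nothing about the position of the next cluster.

**The distribution.** Let $X_0$ consist of $B-2Q\ge2$ equally spaced reals with sum $0$ and sum of squares $2$. Their spacing is at least $B^{-3/2}$. Draw $\xi_1,\dots,\xi_Q$ independently and uniformly from $[-\frac1{4B},\frac1{4B}]$. With $k=|X_{i-1}|$, define
$$X_i=(\xi_i+\lambda X_{i-1})\ \cup\ \left\{-\frac{k\xi_i}2\pm\sqrt{1-\lambda^2-\frac{k\xi_i^2}2-\frac{k^2\xi_i^2}4}\right\}.$$

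By induction, $X_i$ has sum $0$ and sum of squares $2$, so $X_i\subset[-\sqrt2,\sqrt2]$. Since $k|\xi_i|\le1/4$, the two new points have opposite signs and absolute value above $3/4$. The other points lie in $(-1/2,1/2)$. It follows that all gaps of $X_Q$ are at least $\lambda^QB^{-3/2}$. It also follows that $X_Q$ determines every $\xi_i$: remove the two extreme points, take the mean, rescale and repeat.

Set all targets to zero and place all inputs on the first coordinate axis. One mini-batch is secret and has coordinates $\frac14+\frac18X_Q$. The other records are public, at coordinates $\frac12+\frac j{2n}$ for $1\le j\le n-B$. All gaps are at least $\lambda^{Q+1}\ge\varepsilon$.

**Reduction to queries.** Give the attacker the schedule. It can then simulate $R$ rounds using $RE\le Q-1$ adaptive queries to the gradient of the secret mini-batch.

Fix a query $\theta$. Along the axis, the first layer changes its activation pattern at no more than $N$ points. Between these points, each second-layer neuron changes state at most once. There are thus fewer than $(N+1)^2$ breakpoints.

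On an interval without breakpoints, $f_\theta$ and $\nabla_\theta f_\theta$ are affine in the input. The loss gradient of a record is therefore quadratic. Its sum over a cluster in that interval depends only on the cluster's size, sum and sum of squares.

**Each query reveals one level.** For query number $l$, let $i=Q-l+1$. Let $J_i$ be the image on the axis of the interval $\xi_i+[-\sqrt2\lambda,\sqrt2\lambda]$, which contains the copy of $X_{i-1}$. The affine map defining this image depends only on $\xi_Q,\dots,\xi_{i+1}$.

If $J_i$ contains no breakpoint, the answer is a function of $\theta$ and $\xi_Q,\dots,\xi_i$. Define a modified oracle that gives this answer in that case, and answers zero otherwise.

Against the modified oracle, query $l$ depends only on the attacker's coins and on $\xi_Q,\dots,\xi_{i+1}$. A given breakpoint therefore lies in $J_i$ with probability at most $2\sqrt2\lambda\cdot2B<6B\lambda$. The probability that the two oracles ever differ is at most
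$$Q(N+1)^2\cdot6B\lambda\le\tfrac14.$$

After at most $Q-1$ modified answers, the attacker's output is independent of $\xi_1$. The dataset determines $\xi_1$, which has a continuous distribution, so this output is correct with probability zero. ∎

### A.6 Proof of Theorem 5.4

**The program.** Draw $\mathbf w$ and the masks as before. Let $J=\min\{q,\lfloor(E-2)/(D+2)\rfloor\}$, and output nothing if $J<1$. Run $J$ scans, each followed by a refresh. Each client now holds its own list of level $J$, a string $\boldsymbol\pi$ of $L\le n(q^2+1)$ bits. At least three epochs remain.

We use a standard linear hash. For each of $q$ repetitions, draw $\boldsymbol\psi$ uniformly from $\{0,\dots,2C-1\}^L$. In one step, compute the gates $Y_a=\mathbb 1[\boldsymbol\psi\cdot\boldsymbol\pi\ge a]$ for $1\le a\le2CL$, and set $Y_0=1$.

A *block* is a repetition together with a residue modulo $2C$. A client *selects* the block if $\boldsymbol\psi\cdot\boldsymbol\pi$ has that residue. The indicator $\chi$ of this event is a sum of terms $Y_a-Y_{a+1}$, so it is affine in the bits.

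The next two epochs perform two *final scans*. For each block and each slot $k$, they contain:

- at every step, a slice with left end $(1-\chi)+(1-o_k)+\alpha_kq^{-J}$ and length $q^{-J}$;
- at the first step, a *vacancy gate* $\mathbb 1[\chi-o_k\ge1]$.

Hashing and the final scans add $O(mnCq^3)$ slices. The width calculation of A.4 applies with $mnC$ in place of $mn$.

**Decoding.** All coefficients in (1) are positive. An averaged slice vector is therefore nonzero exactly when the slice is nonempty for some client.

Call a slot of a block *used* if one of its slices in the second final scan is nonzero. Accept the block if it has a used slot and every used slot meets three conditions:

1. the slice vector of its vacancy gate is zero;
2. its nonzero slices in the second final scan have one common read-out;
3. this read-out also occurs in the first final scan.

For each accepted block, output the set of these common read-outs.

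**Proof of (a).** An accepted block is selected by at least one client. Fix such a client. Every slot that it occupies is used, since a scan covers an entire epoch. Conversely, it occupies every used slot, by condition 1.

By conditions 2 and 3 and Proposition 4.2, almost surely all its inputs in a slot equal that slot's read-out. Its list covers all its records, so the output is exactly its set of inputs.

**Proof of (b).** The hypotheses give $J\ge J^*$. Since $nC\le N$, the argument of A.4 shows that the cells of level $J$ separate the distinct pooled inputs with probability at least $1-1/N$. On this event, different clients have different lists.

Two different bit strings differ by $\pm1$ in some coordinate, so their hashes agree with probability $1/(2C)$. In each repetition, a given client therefore shares its block with probability at most $1/2$. Except with probability $C2^{-q}\le1/N$, every client is alone in some block. Such a block is accepted.

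**Targets.** In a second round, use one fixed isolating slice for every pooled input and every step of the first epoch. These $mnC$ slices reveal the step $t$ and the residual $r_{tj}$ of each record. Knowing which records belong together, the server computes each client's bias $b_t=-\sum_{t'\le t}\omega_{t'}\sum_{j\in\mathcal B_{t'}}r_{t'j}$. It then obtains $y_j=F_t(\mathbf x_j)-r_{tj}$. ∎

## B. Extension to Multiclass Classification

**Proposition B.1.** *Suppose the network has $K\ge2$ logits and is trained with cross-entropy, and that every mini-batch contains at least two different labels. Then the statements of Theorem 5.1 about inputs and rounds still hold. If the inputs are distinct and the $\omega_t$ are known, the labels are recovered too.*

*Proof.* We describe the changes to A.1, A.2 and A.4.

**Residuals.** Assign a class $\kappa_t\in\{1,2\}$ to each step. Let $\mathbf v_t\in\mathbb R^K$ have entry $2$ at $\kappa_t$ and entry $k/K$ at every other class $k$. Give the pairs of time $t$ the output vectors $\pm\varsigma\mathbf v_t$. Put $\zeta=\gamma/(8Kn(d+1))$, and replace the offset $tM$ by $M'=2T+\ln(2K/\zeta)$.

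The logits at step $t$ are $\mathbf b_{t-1}+(M'+\mathbf a_t\cdot\tilde{\mathbf x})\mathbf v_t$, where $\|\mathbf b_{t-1}\|_\infty\le T$. The softmax vector $\mathbf p$ therefore puts mass at least $1-\zeta/2$ on $\kappa_t$. The role of the residual is played by
$$r_{tj}=\mathbf v_t\cdot\mathbf p(\mathbf x_j)-\mathbf v_t[y_j].$$
It lies in $[1-\zeta,2]$ if $y_j\ne\kappa_t$, and in $[-\zeta,0]$ otherwise. These bounds replace item 4 and the residual bound in item 2 of the invariant. We take $r_{\max}=2$ as the bound on $|r_{tj}|$.

**Fuses.** If $S_i$ contains a label other than $\kappa_t$, then on the whole cube
$$\sum_{j\in S_i}r_{tj}\,\tilde{\mathbf x}_j\cdot\tilde{\mathbf x}\ge1-\zeta-n(d+1)\zeta>\tfrac12.$$
Since $\omega_t\ge2\gamma$, the fuse switches off. Otherwise its activation increases by at most $(d+1)\zeta$, so $\beta_i(\mathbf x)\in[-\frac1{8n},0]$. The server distinguishes these cases by whether the last coordinate of $\mathbf s_i$ is positive.

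Clock fuses, masks and gates receive either a whole mini-batch or nothing. By the assumption on labels, they behave as in A.1. Only scan fuses can hold inexact bits.

**Search.** Scan each level twice, once with $\kappa_t=1$ and once with $\kappa_t=2$. If $E=1$, use consecutive rounds. Every record switches off its fuse in at least one of the two scans.

Scan fuses are read only by the OR gates of the refresh. For these gates use $G=2\sum\beta_i$, summed over the $2m$ fuses of a cell. Since $m\le n$, we have $G\ge3/2$ at every $\mathbf x$ if some fuse is off, and $G\le0$ otherwise. The gates, and hence all lists, are exact. The width and the number of epochs grow by constant factors.

**Verification.** Use only the read-outs of fuses that are off, and compare consecutive levels. The map $\mathbf a_t\mapsto\sum_{j\in S_i}r_{tj}(\mathbf x_j-\boldsymbol\mu)$ is real analytic. Its Jacobian has the form of $\mathbf H$ in A.2, where $\omega^{(j)}>0$ is the variance of the entries of $\mathbf v_t$ under $\mathbf p(\mathbf x_j)$. By (2), the map is not identically zero unless every $\mathbf x_j$ equals $\boldsymbol\mu$. A nonzero analytic map vanishes only on a null set, so Proposition 4.2 holds. The argument of A.4 now applies.

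Finally, a slice with a single record reveals $r_{tj}$. This gives $\mathbf v_t[y_j]$ to within $\zeta<1/(2K)$, which determines $y_j$. ∎
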